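# The optimal mean squared error for a spatial stochastic trend under stationary noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study pointwise estimation of the spatial stochastic trend of Hyun, Burman & Paul (2018), which is white noise on $\mathbb R^d$ smoothed by a product B-spline of degree $k$. The trend is observed at $n$ i.i.d. sites in a bounded region. The noise consists of a measurement error of positive variance and a stationary field of range $1/N$, whose covariance is continuous and integrable with positive integral. Let $m=\min(n,N^d)$. For all $d,k\ge1$, wherever the bounded design density is positive and continuous, we show that the smallest mean squared error of a linear estimator is of order $m^{-(2k+1)/(2k+2)}(\log m)^{d-1}$. A penalized least squares estimator attains this order. For Gaussian noise, optimality holds among all estimators. When $k=2$, this improves the local linear rates $m^{-4/5}$ on the line and $m^{-2/3}$ in the plane to $m^{-5/6}$ and $m^{-5/6}\log m$. We also find the exact constant when $n/N^d$ has a limit in $[0,\infty]$ and the design density is regular on a certain lattice through the point. The constant is expressed through geometric means of matrices indexed by that lattice, and in general it depends on the design far from the point of estimation.

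**Keywords:** spatial process; stochastic trend; kriging; mixed smoothness; matrix geometric mean

## 1 Introduction

Suppose that a spatial process is recorded at random sites $S_1,\dots,S_n$ in a bounded subset of $\mathbb R^d$, and that

$$Z_i=\mu(S_i)+\varepsilon(S_i)+\delta(S_i),\qquad i=1,\dots,n. \tag{1}$$

Here $\mu$ is a random trend, $\varepsilon$ is stationary with covariance $\gamma(Nh)$ at lag $h$, and the $\delta(S_i)$ are i.i.d. measurement errors. We ask how accurately $\mu(x)$ can be recovered at a given point $x$ when $n$ and $N$ are large. Throughout, $m=\min(n,N^d)$.

Hyun, Burman & Paul (2018) modeled $\mu$ as a moving average of white noise, with a product B-spline of degree $k$ as the kernel. Their Theorems 1 and 2 give the asymptotic mean squared error of the local linear estimator for $k=2$ and $d=1,2$. At the best bandwidth it is of order $m^{-4/(4+d)}$; Remark 1 discusses the power of $N$. They also state, without proof, that local polynomials reach the exponent $2k/(2k+d)$. They give no lower bound for other estimators. Local linear smoothing of a deterministic trend under correlated noise is treated by Opsomer, Wang & Yang (2001), Francisco-Fernández & Opsomer (2005) and Liu & Kong (2025), again with exponent $4/(4+d)$ in the effective sample size.

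Faster rates are known for integrated error under independent noise. The exponent $(2k+1)/(2k+2)$ is classical for random functions of one variable (Ritter 2000). For deterministic functions of mixed smoothness, tensor product penalties confine the effect of dimension to a logarithm (Lin 2000, Kalogridis 2026). The closest result for random fields is due to Le Gratiet & Garnier (2015). They take independent errors with variance proportional to $n$, let $n\to\infty$, and then let the proportionality constant tend to zero. For product Matérn fields they obtain an order for the integrated error that has the same form as our rate. For time series with a random trend and stationary errors, see Burman & Shumway (2009).

In this paper we determine the optimal pointwise error in model (1), for every $d$ and $k$, under the assumptions of Section 2. Theorem 1 gives its order, with no restriction on the relative growth of $n$ and $N$. Theorem 2, the main result, gives its exact constant under two further assumptions. To our knowledge, neither follows from the earlier work.

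The constant differs from that of local linear smoothing in three ways.

- It involves the design near all points of the lattice $x+2R\mathbb Z^d$ that lie in the sampling region, where $2R$ is the knot spacing of the spline. Related failures of the screening effect in kriging, for example under the triangular covariance, are discussed by Stein (1999, 2011). Corollary 1 gives the exact cost of ignoring distant observations in model (1).
- When $n$ and $N^d$ are comparable, the usual variance factor is replaced by a strictly smaller one.
- When $d>2k+2$, a second term appears.

Section 2 describes the model and the assumptions. Section 3 states the results, and Section 4 contains the proofs.

## 2 The stochastic trend model

Fix integers $d,k\ge1$ and a number $R>0$. Put

$$p=k+1,\qquad \theta=\frac1{2p},\qquad r_m=m^{\theta-1}(\log m)^{d-1}.$$

Let $L$ be the $p$-fold convolution of the uniform density on $[-R,R]^d$. This is the kernel $L_d^{(k)}$ of Hyun et al. (2018). The trend is the continuous stationary Gaussian field

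$$\mu(y)=\int_{\mathbb R^d}L(y-u)\,dB(u), \tag{2}$$

where $dB$ is standard Gaussian white noise. We use the following assumptions.

**(A1)** The trend, the field $\varepsilon$, the measurement errors and the sites are independent. The field $\varepsilon$ has mean zero and covariance $\gamma(Nh)$. The function $\gamma$ is fixed, continuous and integrable, with $\gamma(0)=\sigma^2$ and $\Gamma=\int\gamma>0$. The measurement errors are i.i.d. with mean zero and variance $\tau^2>0$.

**(A2)** The sites are i.i.d. with a bounded density $f$ having compact support $D$. The density is continuous and positive at $x$.

The exact constant requires two more assumptions. Let $\Lambda=(x+2R\mathbb Z^d)\cap D$, which is a finite set containing $x$.

**(A3)** $n,N\to\infty$ and $n/N^d\to\lambda\in[0,\infty]$.

**(A4)** As a function on $\mathbb R^d$, $f$ is continuous and positive at every point of $\Lambda$.

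If $D$ is the unit cube and $f$ is positive and continuous in its interior, (A4) excludes only points $x$ on finitely many hyperplanes.

The trend enters the constant through the matrix $T=(T_{ab})_{a,b\in\Lambda}$, defined by

$$T_{ab}=t_{(a-b)/(2R)},\qquad t_l=(2R)^{-2pd}\prod_{i=1}^d(-1)^{l_i}\binom{2p}{p+l_i},\quad l\in\mathbb Z^d. \tag{3}$$

The binomial coefficient is zero when $|l_i|>p$. The matrix $T$ is positive definite, because its symbol

$$\sum_l t_l\,e^{2\mathrm iR\,l\cdot\omega}=\prod_i\Big(\frac{\sin R\omega_i}{R}\Big)^{2p} \tag{4}$$

is positive almost everywhere.

## 3 Optimal estimation of the trend

Write $\mathbb E_S$ for expectation given the sites, and define

$$M_n(x)=\min_{w\in\mathbb R^n}\mathbb E_S\{w^\top Z-\mu(x)\}^2 .$$

The minimum is attained by the kriging predictor. It is a lower bound for every linear smoother whose weights depend only on the sites. If $\varepsilon$ and $\delta$ are Gaussian, $M_n(x)$ is the conditional variance of $\mu(x)$ given the data, and hence a lower bound for all estimators.

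We first find the order of $M_n(x)$. Write $\mathcal Fh(\omega)=\int e^{-\mathrm i\omega\cdot y}h(y)\,dy$, $d\bar\omega=(2\pi)^{-d}d\omega$ and $\langle t\rangle=(1+t^2)^{1/2}$. Put

$$\Pi(\omega)=\prod_{i=1}^d\langle\omega_i\rangle^{2p},\qquad \|h\|_W^2=\int\Pi\,|\mathcal Fh|^2\,d\bar\omega .$$

The real functions with finite norm form the tensor product Sobolev space $W$. Its reproducing kernel is $k_W(y-y')$, where $\mathcal Fk_W=1/\Pi$. We use a tensor product penalty of the kind studied by Lin (2000):

$$\tilde\mu=\arg\min_{h\in W}\Big[\frac1n\sum_{i=1}^n\{Z_i-h(S_i)\}^2+\frac1m\|h\|_W^2\Big]. \tag{5}$$

**Theorem 1.** *Assume (1), (2), (A1) and (A2). There are positive constants $c,C,m_0$, not depending on $n$ or $N$, such that for $m\ge m_0$,*

$$c\,r_m\le\mathbb E M_n(x)\le\mathbb E\{\tilde\mu(x)-\mu(x)\}^2\le C\,r_m .$$

**Remark 1.** Hyun et al. (2018) state their rates in terms of $\min(n,N)$. The substitution $z=NH^{1/2}(u-v)$ in their display (20) produces the factor $N^{-d}$, where $N^{-1}$ is printed. We therefore compare with their rate evaluated at $m=\min(n,N^d)$, which is more favorable to them. For $k=2$, Theorem 1 replaces $m^{-4/(4+d)}$ by $m^{-5/6}(\log m)^{d-1}$. For all $d$ and $k$, the exponent $(2k+1)/(2k+2)$ is also strictly larger than $2k/(2k+d)$.

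Three more quantities are needed for the exact constant. The first measures the information carried by one observation. For $t>0$, let $X_1,\dots,X_\ell$ be i.i.d. uniform on a cube of volume $\ell/t$, and let $\Sigma_{\ell,t}=(\gamma(X_i-X_{i'}))_{i,i'}+\tau^2I$. Define

$$I_0(t)=\lim_{\ell\to\infty}\frac1\ell\,\mathbb E\,\mathbf 1^\top\Sigma_{\ell,t}^{-1}\mathbf 1,\qquad I_1(t)=\lim_{\ell\to\infty}\frac1\ell\,\mathbb E\operatorname{tr}\Sigma_{\ell,t}^{-1}, \tag{6}$$

and set $I_0(0)=I_1(0)=(\sigma^2+\tau^2)^{-1}$. Lemma 5 shows that these limits exist and are positive. For $j=0,1$, let $V_j$ be the diagonal matrix with entries $v_j(a)$, $a\in\Lambda$, where

$$v_j(a)=\frac1{\max(1,\lambda)\,f(a)\,I_j(\lambda f(a))}\quad\text{if }\lambda<\infty,\qquad v_0(a)=\Gamma,\ \ v_1(a)=0\quad\text{if }\lambda=\infty. \tag{7}$$

Next, for a positive definite diagonal matrix $V$, put

$$\mathcal G(V)=\big[V^{1/2}(V^{-1/2}TV^{-1/2})^{\theta}V^{1/2}\big]_{xx},$$

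and set $\mathcal G(0)=0$. The matrix in brackets is the weighted geometric mean of $V$ and $T$ (Kubo & Ando 1980).

Finally, let $U$ be uniform on the simplex $\{u\in[0,1]^d:\sum_iu_i=1\}$, and put

$$\kappa_0=\mathbb P\Big(\max_iU_i<\frac{2p}d\Big)=\sum_{0\le l<d/(2p)}(-1)^l\binom dl\Big(1-\frac{2pl}d\Big)^{d-1},\qquad \kappa_1=1-\kappa_0 .$$

The sum is the classical formula for the largest spacing (Fisher 1929). We always have $\kappa_0>0$, and $\kappa_0=1$ exactly when $d\le2k+2$.

**Theorem 2.** *Assume (1), (2) and (A1)–(A4). Then, in probability with respect to the sites,*

$$\frac{M_n(x)}{r_m}\longrightarrow\frac{\theta^d}{\pi^{d-1}(d-1)!\,\sin\pi\theta}\,\big\{\kappa_0\,\mathcal G(V_0)+\kappa_1\,\mathcal G(V_1)\big\}. \tag{8}$$

**Remark 2.** Let $k=2$ and $\Lambda=\{x\}$. For $d=1$ and $d=2$ respectively, Theorem 2 gives

$$M_n(x)\sim\frac{20^{1/6}}{6R}\Big(\frac{v_0(x)}m\Big)^{5/6},\qquad M_n(x)\sim\frac{20^{1/3}}{72\pi R^2}\Big(\frac{v_0(x)}m\Big)^{5/6}\log m .$$

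The quantity $v_0(x)/m$ takes the place of the local linear variance factor $(\sigma^2+\tau^2)/\{nf(x)\}+\Gamma/N^d$. The two are asymptotically equal when $\lambda$ is $0$ or $\infty$. Otherwise their ratio has a limit below one, by Lemma 5(a).

**Remark 3.** The error comes from frequencies for which $\prod_i|\omega_i|$ is of order $m^\theta$. When $\lambda>0$, a fraction $\kappa_0$ of these are much smaller than $N$, and $I_0$ describes the information at such frequencies. The remaining fraction $\kappa_1$ are much larger than $N$, and $I_1$ applies to them. When $\lambda=\infty$, the latter contribute nothing to first order.

The next result describes estimators that use only nearby data. Let $Q_0$ be a fixed cube centered at the origin, with side less than $2R$. Define $M_n^{\rm loc}(x)$ in the same way as $M_n(x)$, using only the sites in $x+Q_0$.

**Corollary 1.** *Under the assumptions of Theorem 2, (8) holds for $M_n^{\rm loc}(x)$ with $\mathcal G(V_j)$ replaced by $v_j(x)^{1-\theta}(T_{xx})^\theta$. This limit is strictly larger than the limit in (8) if and only if some $a\in\Lambda\setminus\{x\}$ satisfies $\max_i|a_i-x_i|\le2pR$.*

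For example, take $k=2$, $R=1/4$, the uniform density on the unit cube, and an interior point $x$ with no coordinate equal to $1/2$. Then $T$ is proportional to the $d$-fold Kronecker power of $\begin{pmatrix}20&-15\\-15&20\end{pmatrix}$, and

$$\frac{M_n(x)}{M_n^{\rm loc}(x)}\longrightarrow\Big(\frac{35^{1/6}+5^{1/6}}{2\cdot20^{1/6}}\Big)^d\approx0.946^d .$$

**Remark 4.** The estimator (5) uses $k$ and $m$, but not $R$, $f$, $\gamma$ or $\tau^2$. The kriging predictor, which attains (8), uses the full covariance model. We do not study data-driven choices of these inputs.

## 4 Proofs

Below, $\|\cdot\|$ is the norm of $L^2(\mathbb R^d)$, and $C$ denotes constants that do not depend on $n$ or $N$. We write $\delta_y$ for the point mass at $y$, and

$$u_S=(u(S_i))_{i\le n},\qquad \nu_w=\sum_iw_i\delta_{S_i},\qquad \Sigma=(\gamma(N(S_i-S_{i'})))_{i,i'}+\tau^2I .$$

We also put

$$s=s(\omega)=\frac{\Pi(\omega)}m,\qquad d\vartheta(t)=\theta t^{\theta-1}dt\ \ (t>0),\qquad b_m=\frac{m^\theta(\theta\log m)^{d-1}}{\pi^d(d-1)!},\qquad \rho_m=\frac{b_m}m .$$

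Thus $\rho_m$ is a constant multiple of $r_m$. With $\mathbf p=(p,\dots,p)$, the quantity $\|h\|_W^2$ is equivalent to $\sum_{\alpha\le\mathbf p}\|\partial^\alpha h\|^2$. In particular, multiplication by a function in $C_c^\infty$ is bounded on $W$.

Fix an open cube $Q$ centered at $0$, with side less than $2R$, small enough that:

- $\mathcal F\gamma\ge\Gamma/2$ on $Q$;
- $a+Q$ does not meet $D$ for any $a\in(x+2R\mathbb Z^d)\setminus\Lambda$;
- $f$ is bounded away from zero on $x+Q$ and, when (A4) is assumed, on $\Lambda+Q$.

Fix an even function $\chi\in C_c^\infty(Q)$ with $0\le\chi\le1$ and $\chi=1$ near $0$. Put $\chi_0=\chi$, $\chi_1=1-\chi$ and $\zeta_j(\omega)=\chi_j(\omega/m^{1/d})$.

The first lemma is a version of the usual volume computation for hyperbolic crosses. Karol, Nazarov & Nikitin (2008) give the corresponding eigenvalue counts.

**Lemma 1.** *Let $F$ be continuous on $[0,\infty)$ with $|F(t)|\le C/(1+t)$. Let $\psi$ be bounded and measurable on $\mathbb R^d$, with limit $\psi_0$ at the origin and limit $\psi_1$ at infinity. As $m\to\infty$,*

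$$\int F(s)\,\psi(\omega/m^{1/d})\,d\bar\omega=b_m\Big\{(\kappa_0\psi_0+\kappa_1\psi_1)\int F\,d\vartheta+o(1)\Big\},\qquad \int\frac{d\bar\omega}{(1+s)\langle\omega_i\rangle}=o(b_m).$$

**Proof.** Let $E_y=\{\omega:\sum_i\log\langle\omega_i\rangle\le y\}$. On the positive orthant substitute $u_i=\log\langle\omega_i\rangle$. Then

$$d\omega_i=e^{u_i}(1-e^{-2u_i})^{-1/2}du_i,$$

which is $e^{u_i}du_i$ plus a positive measure of total mass one. Expand the product of these measures. On $\{\sum u_i\le y\}$, every term containing one of the finite measures has mass $o(e^yy^{d-1})$ as $y\to\infty$. In the coordinates $u=zU$, $z=\sum u_i$, the remaining term is the product of $e^zz^{d-1}dz/(d-1)!$ and the uniform law on the simplex. Hence

$$|E_y|\sim2^de^yy^{d-1}/(d-1)!,$$

and for $\omega$ uniform on $E_y$, the vector $(\log\langle\omega_i\rangle/y)_i$ converges in law to $U$.

For fixed $t>0$, the set $\{s\le t\}$ equals $E_y$ with $y=\theta\log(tm)$. Its $d\bar\omega$-measure is therefore asymptotic to $b_mt^\theta$. Under the uniform law on this set, $(\log\langle\omega_i\rangle/\log m)_i$ converges in law to $\theta U$.

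The event $\max_i\theta U_i=1/d$ has probability zero. So $|\omega|/m^{1/d}$ converges in law on $[0,\infty]$ to the distribution with masses $\kappa_0$ at $0$ and $\kappa_1$ at $\infty$. Also $\langle\omega_i\rangle\to\infty$ in probability. This proves both assertions with $F(s)$ and $(1+s)^{-1}$ replaced by $1_{\{s\le t\}}$, and hence by step functions of bounded support.

For large $m$ and all $t\ge1$, we have $|\{s\le t\}|\le Cb_mt^\theta(1+\log t)^{d-1}$. Summing over dyadic ranges gives

$$\int_{s>t}(1+s)^{-1}d\bar\omega\le Cb_mt^{\theta-1}(1+\log t)^{d-1}.$$

To finish, approximate uniformly by step functions on $[0,t]$ and let $t\to\infty$. □

Call $F\in C^1[0,\infty)$ a *profile* if $|F(t)|+t|F'(t)|\le C/(1+t)$. For a profile $F$ and $j=0,1$, define the real, even, continuous function

$$K_j[F]=\mathcal F^{-1}\{\zeta_jF(s)\}.$$

**Lemma 2.** *Let $F,G$ be profiles and let $K=K_j[F]$. The following hold as $m\to\infty$.*

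*(a) We have $\|K\|_\infty=O(b_m)$, $\|K\|_W^2=O(mb_m)$, and*

$$\frac{K(0)}{b_m}\to\kappa_j\int F\,d\vartheta,\qquad \frac1{b_m}\int K_j[F]K_l[G]\to1_{\{j=l\}}\,\kappa_j\int FG\,d\vartheta .$$

*(b) We have $K(y)=o(b_m)$ for fixed $y\ne0$, and $\|(1-\chi)K\|_W^2=o(mb_m)$. Moreover, $\|u_nK\|^2=o(b_m)$ whenever the functions $u_n$ are uniformly bounded and $\lim_{\eta\downarrow0}\limsup_n\sup_{|y|<\eta}|u_n(y)|=0$. In particular, $\|(1-\chi)K\|^2=o(b_m)$.*

*(c) If (A3) holds with $\lambda>0$ and $q\in L^1(\mathbb R^d)$, then*

$$\Big\|\int q(z)\,(\chi K)(\cdot+z/N)\,dz-1_{\{j=0\}}\Big(\int q\Big)\chi K\Big\|^2=o(b_m).$$

**Proof.** Part (a) follows from Lemma 1, Fourier inversion and Parseval's identity.

For (b), use $|\partial_is|\le2ps/\langle\omega_i\rangle$ and $|\partial_i\zeta_j|\le Cm^{-1/d}$. For $\alpha\le\mathbf p$, these give

$$|\partial_i\mathcal FK|+\Pi^{-1/2}|\partial_i(\omega^\alpha\mathcal FK)|\le C\,\frac{\langle\omega_i\rangle^{-1}+m^{-1/d}}{1+s}.$$

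By Lemma 1,

$$\sup_y|y_iK(y)|=o(b_m),\qquad \|y_iK\|^2=o(b_m),\qquad \|y_i\partial^\alpha K\|^2=o(mb_m).$$

The first bound gives the pointwise assertion. The third gives the bound in $W$, because $1-\chi$ and each of its derivatives are bounded by a multiple of $|y|$. For $u_nK$, split the integral at $|y|=\eta$, using (a) inside and the second bound outside.

For (c), part (b) allows us to replace $\chi K$ by $K$. Eventually $m^{1/d}/N\in[c,1]$ for some $c>0$. Apply Parseval's identity and Lemma 1 with

$$\psi(\xi)=\chi_j(\xi)^2\sup_{c\le c'\le1}\Big|\mathcal Fq(-c'\xi)-1_{\{j=0\}}\int q\Big|^2 .$$

Both limits of $\psi$ are zero, by continuity of $\mathcal Fq$ and the Riemann–Lebesgue lemma. □

For a finite signed measure $\nu$ on $D$, put $\|\nu\|_*^2=\mathbb E(\int\mu\,d\nu)^2$. By (2),

$$\|\nu\|_*=\sup\Big\{\int(L*\xi)\,d\nu:\ \xi\in C_c^\infty,\ \|\xi\|\le1\Big\}. \tag{9}$$

The error of a linear estimator is

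$$\mathbb E_S\{w^\top Z-\mu(x)\}^2=\|\delta_x-\nu_w\|_*^2+w^\top\Sigma w. \tag{10}$$

Let $\|h\|_\mu=\inf\{\|\xi\|:L*\xi=h\text{ on }D\}$. Then $|\int h\,d\nu|\le\|h\|_\mu\|\nu\|_*$. For a vector of functions $u=(u_a)_{a\in\Lambda}$, write $u^\sharp=\sum_au_a(\cdot-a)$.

The distribution $\Delta=\partial^{\mathbf p}L$ is a finite signed measure, with Fourier transform $\prod_i(\mathrm i\sin(R\omega_i)/R)^p$. Let $\check\Delta=\pm\Delta$ be its reflection. By (4), $\Delta*\check\Delta=\sum_lt_l\delta_{2Rl}$. The translates of $Q$ by distinct lattice points are disjoint. Therefore, if every $u_a\in L^2$ is supported in $Q$,

$$\Delta*\check\Delta*u^\sharp=(Tu)^\sharp\ \text{ on }D,\qquad \|\check\Delta*u^\sharp\|^2=\int u^\top Tu. \tag{11}$$

**Lemma 3.** *(a) We have $\|L*\xi\|_W\le C\|\xi\|$. Consequently $\|\nu\|_*\le C\|\nu\|_{W^*}$, where $W^*$ is the dual of $W$.*

*(b) If every $u_a\in W$ has compact support in $Q$, then*

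$$\|u^\sharp\|_\mu^2\le\int(\partial^{\mathbf p}u)^\top T^{-1}\partial^{\mathbf p}u .$$

*Also, $\|h\|_\mu\le C\|h\|_W$ for every $h\in W$.*

*(c) If $h\in W$ and $h(x)\neq0$, then*

$$M_n(x)\ge\frac{h(x)^2}{\|h\|_\mu^2+h_S^\top\Sigma^{-1}h_S}.$$

*(d) If $h\in W$ and $\mathcal Fh$ vanishes outside $NQ$, then*

$$h_S^\top\Sigma^{-1}h_S\le N^d\int_{NQ}\frac{|\mathcal Fh(\omega)|^2}{\mathcal F\gamma(\omega/N)}\,d\bar\omega .$$

**Proof.** (a) The function $\Pi|\mathcal FL|^2$ is bounded. Now use (9).

(b) Take $\xi=\check\Delta*(T^{-1}\partial^{\mathbf p}u)^\sharp$. Then $L*\xi=\Delta*\check\Delta*(T^{-1}u)^\sharp$, which equals $u^\sharp$ on $D$. The second identity in (11) gives the bound.

For general $h$, use a finite smooth partition of unity on $D$ to reduce to the case where $h$ is compactly supported in a cube $z+Q$. Repeat the construction with $\Lambda$ replaced by

$$\{z\}\cup\{a\in z+2R\mathbb Z^d:(a+Q)\cap D\neq\emptyset\}.$$

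Take $u_z=h(z+\cdot)$ and all other components zero. The corresponding matrix (3) is again positive definite, so $\|h\|_\mu\le C\|\partial^{\mathbf p}h\|$.

(c) For every $w$, we have $h(x)=\int h\,d(\delta_x-\nu_w)+w^\top h_S$. The Cauchy–Schwarz inequality gives

$$h(x)^2\le(\|h\|_\mu^2+h_S^\top\Sigma^{-1}h_S)(\|\delta_x-\nu_w\|_*^2+w^\top\Sigma w).$$

Now use (10).

(d) We have

$$w^\top h_S=\int\mathcal Fh\,\overline{\mathcal F\nu_w}\,d\bar\omega,\qquad w^\top\Sigma w\ge N^{-d}\int\mathcal F\gamma(\omega/N)\,|\mathcal F\nu_w|^2\,d\bar\omega,$$

with $\mathcal F\gamma\ge0$. Apply the Cauchy–Schwarz inequality and take $w=\Sigma^{-1}h_S$. □

**Proof of Theorem 1.** Let $F(t)=1/(1+t)$.

*Lower bound.* Take $h=m^{-1}K_0[F](\cdot-x)$. Since $\kappa_0>0$, Lemmas 2(a) and 3(b) give

$$h(x)\ge c\rho_m,\qquad \|h\|_\mu^2\le C\rho_m,\qquad m\|h\|^2\le C\rho_m .$$

If $m=n$, then $\mathbb Eh_S^\top\Sigma^{-1}h_S\le\tau^{-2}\|f\|_\infty m\|h\|^2$. If $m=N^d$, Lemma 3(d) gives $h_S^\top\Sigma^{-1}h_S\le2m\|h\|^2/\Gamma$. In both cases, Lemma 3(c) and Jensen's inequality yield $\mathbb EM_n(x)\ge c\rho_m$.

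*Upper bound.* Put $\beta_n=n/m=\max(1,n/N^d)$. By the representer theorem, $\tilde\mu(x)=w^\top Z$, where

$$w=(\mathbf K+\beta_nI)^{-1}\mathbf k,\qquad \mathbf K=(k_W(S_i-S_{i'}))_{i,i'},\qquad \mathbf k=(k_W(x-S_i))_i .$$

This vector minimizes

$$J(w)=\|\delta_x-\nu_w\|_{W^*}^2+\beta_n|w|^2 .$$

Let $\phi=\{\chi(K_0[F]+K_1[F])\}(\cdot-x)$. For $h\in W$,

$$h(x)-\int\phi h=\int\frac s{1+s}\,\mathcal F\{\chi\,h(x+\cdot)\}\,d\bar\omega .$$

Therefore $\|\delta_x-\phi\,dy\|_{W^*}^2\le Cm^{-1}\int s(1+s)^{-2}d\bar\omega\le C\rho_m$.

The trial weights $\phi(S_i)/\{nf(S_i)\}$ define an average of i.i.d. elements of $W^*$ with mean $\phi\,dy$. Hence

$$\mathbb E\min J\le C\rho_m+\frac{k_W(0)+\beta_n}n\int\frac{\phi^2}f\le C\rho_m. \tag{12}$$

The same bound holds if one site is deleted and $\beta_n$ is left unchanged. By Lemma 3(a), (12) controls the first term of (10). It also controls the diagonal part of $w^\top\Sigma w$.

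For the off-diagonal part, consider a Gaussian field with covariance $k_W$, observed at $S_3,\dots,S_n$ with independent Gaussian errors of variance $\beta_n$. Let $k'$ be its conditional covariance, so that $k'(y,y)\le k_W(0)$. Block elimination gives

$$\binom{w_1}{w_2}=\big\{(k'(S_i,S_{i'}))_{i,i'\le2}+\beta_nI\big\}^{-1}\binom{k'(x,S_1)}{k'(x,S_2)}.$$

It follows that $2|w_1w_2|\le\beta_n^{-2}\{k'(x,S_1)^2+k'(x,S_2)^2\}$.

Let $w'$ minimize $J$ when $S_2$ is deleted. Then $w_1'=k'(x,S_1)/\{k'(S_1,S_1)+\beta_n\}$. Since $\beta_n\ge1$, we get $\beta_n^{-1}|k'(x,S_1)|\le C|w_1'|$. Moreover, $w_1'$ does not depend on $S_2$. By exchangeability and (12),

$$\mathbb E|w_1w_2\,\gamma(N(S_1-S_2))|\le CN^{-d}\,\mathbb E(w_1')^2\le\frac{C\rho_m}{N^d\beta_n(n-1)}.$$

The sum over all $n(n-1)$ pairs is at most $C\rho_m$, because $n/N^d\le\beta_n$. This proves the upper bound. The middle inequality holds because $\tilde\mu(x)$ is linear in $Z$. □

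For the exact constant we construct a tapered multivariate Wiener filter. It plays the role of an equivalent kernel in the sense of Silverman (1984).

For the moment, let $V_0,V_1$ be arbitrary positive definite diagonal matrices, with entries $v_j(a)$. Let $e\in\mathbb R^\Lambda$ be the coordinate vector of $x$, and put

$$G_j(t)=(tT^{-1}+V_j^{-1})^{-1}e,\qquad A_j=\kappa_j\int G_j^\top V_j^{-1}G_j\,d\vartheta,\qquad B_j=\kappa_j\int t\,G_j^\top T^{-1}G_j\,d\vartheta .$$

Write $A=A_0+A_1$ and $B=B_0+B_1$. The components $G_{j,a}$ of $G_j$ are profiles, and

$$e=tT^{-1}G_j+V_j^{-1}G_j. \tag{13}$$

Thus $A_j+B_j=\kappa_j\int e^\top G_j\,d\vartheta$. Diagonalize $V_j^{-1/2}TV_j^{-1/2}$, and use $\int(1+t/z)^{-1}d\vartheta(t)=z^\theta\pi\theta/\sin\pi\theta$ for $z>0$. This gives

$$A_j+B_j=\frac{\pi\theta}{\sin\pi\theta}\,\kappa_j\,\mathcal G(V_j). \tag{14}$$

In particular, $\rho_m(A+B)/r_m$ is the expression on the right of (8). Define

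$$g_{aj}=\frac1m(\chi K_j[G_{j,a}])(\cdot-a),\qquad \phi_{aj}=\frac{m\,g_{aj}}{v_j(a)},\qquad g=\sum_{a,j}g_{aj},\qquad \phi=\sum_{a,j}\phi_{aj}.$$

**Lemma 4.** *Under (A4), as $m\to\infty$,*

$$g(x)=\rho_m\{A+B+o(1)\},\qquad \|g\|_\mu^2\le\rho_m\{B+o(1)\},\qquad \|\delta_x-\phi\,dy\|_*^2\le\rho_m\{B+o(1)\}.$$

*Also, $\|\sum_ag_{a0}\|_\mu^2\le\rho_m\{B_0+o(1)\}$.*

**Proof.** The first assertion follows from Lemma 2(a). Let $G_*=\sum_j\zeta_jG_j(s)$. By Lemma 1,

$$m^{-1}\int s\,G_*^\top T^{-1}G_*\,d\bar\omega=\rho_m\{B+o(1)\}. \tag{15}$$

Apply Lemma 3(b) to $g$. By Lemma 2(a) and (b), removing the factor $\chi$ changes the resulting bound by $o(\rho_m)$. Since $\prod_i\omega_i^{2p}\le\Pi$, what remains is at most (15). The same computation with only $j=0$ proves the last assertion.

It remains to bound $\|\delta_x-\phi\,dy\|_*$. Take $h=L*\xi$ as in (9), and put $h_a=h(a+\cdot)$. Define a real vector function $u$ by

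$$\mathcal Fu=\frac{sT^{-1}G_*}{\prod_i(1-\mathrm i\omega_i)^p}.$$

Then $|\mathcal Fu|^2\le C/\{m(1+s)\}$. By (13) and Parseval's identity,

$$h(x)-\int\phi h=\sum_a\int u_a\,\prod_i(1+\partial_i)^p(\chi h_a).$$

Leibniz's rule writes the last factor as $\chi\,\partial^{\mathbf p}h_a$ plus finitely many terms $E=\chi_\alpha\partial^\alpha h_a$. Here $\chi_\alpha\in C_c^\infty$, $\alpha\le\mathbf p$, and $\alpha_i<p$ for some $i$. For that $i$, Lemma 3(a) gives $\|(1+\partial_i)E\|\le C$. By Lemma 1, uniformly in $\xi$,

$$\Big(\int u_aE\Big)^2\le C\int\frac{|\mathcal Fu_a|^2}{\langle\omega_i\rangle^2}\,d\bar\omega=o(\rho_m).$$

The leading terms add up to $\int(\chi u)^\sharp\,(\Delta*\xi)$. By (11), the square of this quantity is at most

$$\int\chi^2u^\top Tu\le\int u^\top Tu .$$

The last integral equals (15). Taking the supremum over $\xi$ completes the proof. □

The next lemma handles the irregular sites. Its expansion over partitions is the standard moment method for Euclidean random matrices (Mézard, Parisi & Zee 1999, Bordenave 2008). For a polynomial $P$ and a bounded function $h$, define

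$$(\mathcal M_Ph)(y)=\mathbb E\big[(P(\Sigma)h_S)_1\mid S_1=y\big].$$

Then $\mathbb Eu_S^\top P(\Sigma)h_S=n\int uf\,\mathcal M_Ph$ for every bounded $u$.

**Lemma 5.** *For $t\ge0$ and $j=0,1$, there are probability measures $H_{j,t}$ on $[\tau^2,\infty)$, each with a finite exponential moment, with the following properties.*

*(a) The limits (6) exist, and $I_j(t)=\int z^{-1}dH_{j,t}(z)$. For $t>0$, we have $1/I_0(t)<\sigma^2+\tau^2+t\Gamma$.*

*For the remaining parts, assume (A1)–(A4) with $\lambda<\infty$. Fix a polynomial $P$, a profile $F$ and $a\in\Lambda$, and let $h=(\chi K_j[F])(\cdot-a)$.*

*(b) $\|\mathcal M_Ph-(\int P\,dH_{j,\lambda f(a)})h\|^2=o(b_m)$.*

*(c) For every bounded measurable $u$,*

$$\operatorname{Var}\{u_S^\top P(\Sigma)h_S\}\le C\,nb_m\|u\|_\infty^2,$$

*where $C$ may depend on $P$ and $F$. If $u$ is fixed, is continuous at $a$ and vanishes there, the variance is $o(nb_m)$.*

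**Proof.** By linearity, it suffices to consider $P(z)=(z-\tau^2)^q$. Expand the matrix power as a sum over index sequences $(i_0,\dots,i_q)$. Group the sequences according to the partition $\mathcal P$ of $\{0,\dots,q\}$ that records which indices coincide.

Suppose that $\mathcal P$ has $b$ blocks. Attach $z_1=0$ to the block containing $0$, and attach variables $z_2,\dots,z_b\in\mathbb R^d$ to the other blocks. Let $z^{(l)}$ be the variable attached to the block containing $l$, and put

$$\Psi_{\mathcal P}(z)=\prod_{l=1}^q\gamma(z^{(l)}-z^{(l-1)}).$$

The factors are the edges of a connected multigraph on the blocks. Integrate along a spanning tree and bound the other factors by $\sigma^2$. This gives

$$\int|\Psi_{\mathcal P}|\,dz_2\cdots dz_b\le\|\gamma\|_{L^1}^{b-1}\sigma^{2(q-b+1)}. \tag{16}$$

A change of variables yields

$$(\mathcal M_Ph)(y)=\sum_{\mathcal P}\frac{(n-1)\cdots(n-b+1)}{N^{d(b-1)}}\int\Psi_{\mathcal P}(z)\,h\Big(y+\frac{z^{(q)}}N\Big)\prod_{l=2}^bf\Big(y+\frac{z_l}N\Big)\,dz. \tag{17}$$

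When $b=1$, the prefactor is one and there is no integration.

(a) Let $t>0$. Consider the probability measures on $[\tau^2,\infty)$ given by

$$E\mapsto\ell^{-1}\mathbb E\,\mathbf 1^\top1_E(\Sigma_{\ell,t})\mathbf 1,\qquad E\mapsto\ell^{-1}\mathbb E\operatorname{tr}1_E(\Sigma_{\ell,t}).$$

Apply the same expansion with $n=\ell$, $N^d=\ell/t$ and $f$ uniform on the unit cube. By dominated convergence, the $q$th moments of these measures about $\tau^2$ converge respectively to

$$\sum_{\mathcal P}t^{b-1}\int\Psi_{\mathcal P}\qquad\text{and}\qquad\sum_{\mathcal P:\ 0\sim q}t^{b-1}\int\Psi_{\mathcal P}. \tag{18}$$

Here $0\sim q$ means that $0$ and $q$ lie in the same block.

By (16), both limits are at most $C^q(q+1)!$. The method of moments gives weak limits $H_{0,t}$ and $H_{1,t}$ with the moments (18), and the same bound gives each a finite exponential moment. Since $1/z$ is bounded and continuous on $[\tau^2,\infty)$, the limits (6) follow. For $t=0$, take the point mass at $\sigma^2+\tau^2$, which also satisfies (18).

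Taking $q=1,2$ in (18) shows that $H_{0,t}$ has mean $\sigma^2+\tau^2+t\Gamma$ and variance $t\int\gamma^2$. The strict form of Jensen's inequality gives the last assertion of (a).

(b) Fix $z$. By Lemma 2(b), replacing the product of densities in (17) by $f(a)^{b-1}$ changes the integrand by $|\Psi_{\mathcal P}(z)|\,o(b_m^{1/2})$ in $L^2(dy)$. The change is also bounded by $C|\Psi_{\mathcal P}(z)|b_m^{1/2}$. Minkowski's inequality and dominated convergence therefore justify the replacement.

Put $t=\lambda f(a)$. Up to $o(b_m^{1/2})$ in $L^2$, the term belonging to $\mathcal P$ is now

$$t^{b-1}\int\Psi_{\mathcal P}(z)\,h(\cdot+z^{(q)}/N)\,dz .$$

If $0\sim q$, this equals $t^{b-1}(\int\Psi_{\mathcal P})h$. Otherwise $b\ge2$, and the term vanishes when $\lambda=0$. When $\lambda>0$, integrate out all variables except $z^{(q)}$ and apply Lemma 2(c). The term becomes $1_{\{j=0\}}t^{b-1}(\int\Psi_{\mathcal P})h$, again up to $o(b_m^{1/2})$. Comparison with (18) proves (b).

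(c) It suffices to treat the part of $u_S^\top P(\Sigma)h_S$ that belongs to one partition. This is a sum of identically distributed terms, indexed by tuples of distinct sites. Terms with disjoint tuples are independent. For overlapping tuples, the covariance is at most the expectation of the absolute value of the product.

There are finitely many patterns of overlap. A pattern with $b'$ distinct sites occurs at most $n^{b'}$ times. Its multigraph is connected, so its product $\Psi'$ of covariance factors is integrable, as in (16). Change variables as in (17), and apply the Cauchy–Schwarz inequality in $y$. The contribution of the pattern is at most

$$C\,\frac{n^{b'}}{N^{d(b'-1)}}\int|\Psi'(z)|\;\|u(\cdot+z'/N)h\|\;\|u(\cdot+z''/N)h\|\,dz,$$

where $z'$ and $z''$ are differences of two of the vectors $z_l$.

The prefactor is $O(n)$ because $\lambda<\infty$. Each norm is at most $C\|u\|_\infty b_m^{1/2}$, which proves the first assertion. Under the additional hypothesis, each norm is $o(b_m^{1/2})$ for fixed $z$, by Lemma 2(b). Dominated convergence proves the second assertion. □

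**Proof of Theorem 2.** Suppose first that $\lambda<\infty$. Use the matrices $V_j$ of (7) in the construction of $g$ and $\phi$. By (14), we must show that $M_n(x)/\rho_m\to A+B$ in probability.

*Quadratic forms.* Put $\beta=\max(1,\lambda)=\lim n/m$ and $H_{aj}=H_{j,\lambda f(a)}$. Define the finite measure

$$H=\sum_{a,j}\beta f(a)\,\kappa_j\Big(\int G_{j,a}^2\,d\vartheta\Big)H_{aj}.$$

By (7), $\int z^{-1}dH=A$. For every polynomial $P$,

$$g_S^\top P(\Sigma)g_S=\rho_m\Big\{\int P\,dH+o_p(1)\Big\}. \tag{19}$$

Indeed, the mean is $n\int fg\,\mathcal M_Pg$, which has this form by Lemmas 5(b), 2(a) and 2(b). By Lemma 5(c), the variance is $O(nb_mm^{-2}\|g\|_\infty^2)=O(\rho_m^3)$.

Fix $\eta\in(0,1)$. Polynomials are dense in $L^2$ of any finite measure on $[0,\infty)$ that has a finite exponential moment. Apply this to the measure $z^2\sum_{a,j}dH_{aj}(z)$ and the function $1/z$. We obtain a polynomial $P$ such that

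$$\int\{1-zP(z)\}^2\,dH_{aj}(z)\le\eta^2\qquad\text{for all }a,j. \tag{20}$$

From now on, constants written $C$ do not depend on $\eta$ or $P$.

*Lower bound for $\lambda<\infty$.* For $z\ge\tau^2$,

$$\frac1z=2P-zP^2+\frac{(1-zP)^2}z\le2P-zP^2+\frac{(1-zP)^2}{\tau^2}.$$

The right side is a polynomial whose $H$-integral is at most $A+C\eta^2$. By (19),

$$g_S^\top\Sigma^{-1}g_S\le\rho_m\{A+C\eta^2+o_p(1)\}.$$

Apply Lemmas 3(c) and 4 to $g$. Since $\eta$ is arbitrary, $M_n(x)\ge\rho_m\{A+B-o_p(1)\}$.

*Upper bound for $\lambda<\infty$.* We start from the weights $P(\Sigma)g_S$ and correct them so that their mean measure is exactly $\phi\,dy$. Put

$$c_{aj}=\frac{\phi_{aj}}{nf}-\mathcal M_Pg_{aj},\qquad w^a=\sum_j\{P(\Sigma)(g_{aj})_S+(c_{aj})_S\},\qquad w=\sum_aw^a .$$

The quotient is taken to be zero outside $a+Q$. By (7) and Lemmas 2(b) and 5(b),

$$\Big\|c_{aj}-g_{aj}\int\{z^{-1}-P(z)\}\,dH_{aj}\Big\|^2=o(b_m/m^2). \tag{21}$$

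By (20), the integral in (21) is at most $\eta/\tau^2$ in absolute value. Hence $c=\sum_{a,j}c_{aj}$ satisfies

$$\mathbb Ec_S^\top\Sigma c_S\le C(n+n^2N^{-d})\|c\|^2\le\rho_m\{C\eta^2+o(1)\},$$

where the first step uses Young's convolution inequality. By Markov's inequality, $c_S^\top\Sigma c_S\le\eta\rho_m$ with probability at least $1-C\eta-o(1)$.

Also, (20) gives $(\int zP^2dH)^{1/2}\le A^{1/2}+C\eta$. Apply (19) to $zP(z)^2$ and use the triangle inequality. With probability at least $1-C\eta-o(1)$,

$$w^\top\Sigma w\le\rho_m(A+C\eta^{1/2}). \tag{22}$$

We next control the effect of the random sites on the trend. For bounded $u$, set

$$Y_a(u)=u_S^\top w^a-\int u\sum_j\phi_{aj}.$$

By construction, $\mathbb EY_a(u)=0$. The part of $Y_a(u)$ involving $c_{aj}$ is an i.i.d. sum, with variance at most $Cn\|uc_{aj}\|^2$. Lemma 5(c) and (21) therefore give

$$\mathbb EY_a(u)^2\le C_P\|u\|_\infty^2\rho_m .$$

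If $u$ is fixed, is continuous at $a$ and vanishes there, the same results and Lemma 2(b) give $\mathbb EY_a(u)^2=o(\rho_m)$.

The Gaussian field $\mu$ is continuous and independent of the sites, and $\mathbb E\sup_D\mu^2<\infty$ by Fernique's theorem. Condition on $\mu$ and take $u=\{\mu-\mu(a)\}1_D$. Dominated convergence gives

$$\mathbb E\,Y_a(\mu-\mu(a))^2=o(\rho_m). \tag{23}$$

The remaining fluctuation, $\mu(a)Y_a(1)$, is removed by using (5) as a pilot estimator. Define the linear estimator

$$\hat\mu=w^\top Z-\sum_aY_a(1)\,\tilde\mu(a).$$

Its error is

$$\hat\mu-\mu(x)=\Big[\int\phi\mu-\mu(x)+w^\top(Z-\mu_S)\Big]+\sum_aY_a(\mu-\mu(a))-\sum_aY_a(1)\{\tilde\mu(a)-\mu(a)\}.$$

Given the sites, the bracket has second moment $\|\delta_x-\phi\,dy\|_*^2+w^\top\Sigma w$. By (23), the first sum has conditional second moment $o_p(\rho_m)$.

The same is true of the second sum. Indeed, $Y_a(1)$ depends only on the sites and satisfies $Y_a(1)^2=O_p(\rho_m)$. Theorem 1, applied at $a$, gives $\mathbb E_S\{\tilde\mu(a)-\mu(a)\}^2=o_p(1)$.

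Lemma 4 and (22) now show that $M_n(x)\le\rho_m(A+B+C\eta^{1/2})$ with probability at least $1-C\eta-o(1)$. Letting $\eta\downarrow0$ proves (8) for $\lambda<\infty$.

*Upper bound for $\lambda=\infty$.* Now $m=N^d$ eventually, and $m/n\to0$. Construct $g$ and $\phi$ with $V_0=\Gamma I$ and $V_1=\eta I$, where $\eta>0$. Use the estimator

$$\hat\mu=\sum_i\frac{\phi(S_i)}{nf(S_i)}Z_i .$$

Take a measurable version of the mean square continuous field $\varepsilon$. Given $\mu$ and $\varepsilon$, the difference $\hat\mu-\int\phi(\mu+\varepsilon)$ is a centered i.i.d. average. Its unconditional second moment is at most $Cn^{-1}\|\phi\|^2=o(\rho_m)$. By Lemma 2,

$$\operatorname{Var}\int\phi\varepsilon=\frac1m\int\phi(y)\int\gamma(z)\phi(y+z/N)\,dz\,dy=\rho_m\{A_0+o(1)\}.$$

Lemma 4 therefore gives $M_n(x)\le\rho_m\{A_0+B_0+B_1+o_p(1)\}$. By (14), $B_1\le C\,\mathcal G(\eta I)\le C\eta^{1-\theta}$. Since $\eta$ is arbitrary,

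$$M_n(x)\le\rho_m\{A_0+B_0+o_p(1)\}.$$

*Lower bound for $\lambda=\infty$.* Use the untapered function

$$h=\frac1m\sum_aK_0[G_{0,a}](\cdot-a),$$

whose Fourier transform vanishes outside $NQ$. By Lemma 2(b), the difference $h-\sum_ag_{a0}$ has squared $W$-norm $o(\rho_m)$, squared $L^2$-norm $o(\rho_m/m)$, and value $o(\rho_m)$ at $x$. Lemmas 2(a), 3(b) and 4 then give

$$h(x)=\rho_m\{A_0+B_0+o(1)\},\qquad \|h\|_\mu^2\le\rho_m\{B_0+o(1)\},\qquad \frac m\Gamma\|h\|^2=\rho_m\{A_0+o(1)\}.$$

We have $|\mathcal Fh|^2\le Cm^{-2}\zeta_0^2/(1+s)$. Apply Lemma 1 with $\psi=\chi^2|1/\mathcal F\gamma-1/\Gamma|$ on $Q$ and $\psi=0$ elsewhere. It shows that replacing $\mathcal F\gamma(\omega/N)$ by $\Gamma$ changes the bound in Lemma 3(d) by $o(\rho_m)$. Thus

$$h_S^\top\Sigma^{-1}h_S\le\rho_m\{A_0+o(1)\}.$$

Lemma 3(c) gives $M_n(x)\ge\rho_m\{A_0+B_0-o(1)\}$. In view of (14), this proves (8). □

**Proof of Corollary 1.** Let $\varpi=\int_{x+Q_0}f$, and let $n'$ be the number of sites in $x+Q_0$. Then $n'/n\to\varpi>0$ in probability. Given $n'$, these sites are i.i.d. with density $f'=f1_{x+Q_0}/\varpi$.

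Along every deterministic sequence $n'\sim\varpi n$, Theorem 2 applies with lattice set $\{x\}$, with $\lambda'=\varpi\lambda$ and with $m'=\min(n',N^d)$. If $\lambda=\infty$, then $m'=m$ eventually and the $v_j(x)$ are unchanged. If $\lambda<\infty$, then $\lambda'f'(x)=\lambda f(x)$, so $v_j'(x)/m'\sim v_j(x)/m$. In both cases $\log m'\sim\log m$. Conditioning on $n'$ proves the first assertion.

Suppose that $V_j$ is positive definite, and put $X=V_j^{-1/2}TV_j^{-1/2}$. Jensen's inequality for the spectral measure of $X$ at $e$ gives

$$\mathcal G(V_j)=v_j(x)\,e^\top X^\theta e\le v_j(x)(e^\top Xe)^\theta=v_j(x)^{1-\theta}(T_{xx})^\theta .$$

Equality holds exactly when $e$ is an eigenvector of $X$, that is, when $T_{ax}=0$ for every $a\ne x$. By (3), $T_{ax}\ne0$ exactly when $\max_i|a_i-x_i|\le2pR$. Since $\kappa_0>0$ and $V_0$ is positive definite, the second assertion follows. □
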